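# How many eigenpairs can share a small symmetric backward error in a nonlinear eigenvalue problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(\lambda)=\sum_{j=1}^k f_j(\lambda)F_j$ have symmetric $n\times n$ coefficients and linearly independent holomorphic scalar functions, with $k,n\ge2$. We show that the backward error of $p$ approximate eigenpairs, under symmetric perturbations of all the coefficients, has a sharp threshold $p_{\mathcal S}$. For $p\le p_{\mathcal S}$ and almost every $F$, it is of the order of the residual near any $p$ simple eigenpairs whose vectors $(f_j(\lambda_i))_j$ are pairwise non-proportional. For $p>p_{\mathcal S}$ and every regular $F$, it is bounded away from zero for almost all approximate eigenpairs, however accurate they are. The threshold is $\lceil k(n+1)/2\rceil-1$, with one family of exceptions: up to a change of variable and a scalar factor, matrix polynomials of even degree $2m<n$. For these it is $mn+\max\{r:r(r-1)<2mn\}$. For unstructured perturbations the threshold is $(k-1)n$.

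**MSC Class:** 65H17, 65F15, 65F18, 15A18.

## 1 Introduction

Let $\Omega\subseteq\mathbb C$ be open and connected, and let $k,n\ge 2$. We study the nonlinear eigenvalue problem $F(\lambda)v=0$ for a function in split form,
$$F(\lambda)=f_1(\lambda)F_1+\dots+f_k(\lambda)F_k,\qquad F_j=F_j^T\in\mathbb C^{n\times n}.\tag{1}$$
Throughout, $f_1,\dots,f_k$ are fixed, holomorphic on $\Omega$, and linearly independent. Damped vibrations and delay equations lead to problems of this kind.

The backward error of a set of $p$ approximate eigenpairs is the size of the smallest perturbation of the coefficients that makes all of them exact. Gnazzo and Robol [11] give formulas and bounds for it, both for arbitrary perturbations ($\eta$) and for symmetric ones ($\eta_{\mathcal S}$). They extend Tisseur's analysis of the standard eigenvalue problem [16]. For one eigenpair of a symmetric matrix polynomial, Adhikari and Alam [1] prove that $\eta_{\mathcal S}\le\sqrt2\,\eta$.

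A nonlinear problem may have many more than $n$ eigenpairs, even infinitely many. We therefore ask: *for how many eigenpairs at once does a small residual imply a small symmetric backward error?*

The closest earlier results concern inverse eigenvalue problems. Symmetric quadratics with partially prescribed eigenpairs are studied in [6, 14]. Cai, Kuo, Lin and Xu [4] consider almost all sets of $p$ eigenpairs with $n<p\le2n$. They show that a real symmetric quadratic with nonsingular leading coefficient exists if $p<n+(1+\sqrt{1+8n})/2$, and that otherwise only singular quadratics exist. For higher degree, a solvability test for given data is available [15], and complete spectral data have been characterized [18]. We are not aware of a threshold for higher degrees or for non-polynomial problems.

This work makes three contributions.

1. We find the largest number $p_{\mathcal S}$ of generic eigenpairs that a regular problem (1) can have, for all $f_j$, $k$ and $n$ as above (Theorem 3.3). For quadratics we recover the threshold of [4]. In general, the parameter count $\lceil k(n+1)/2\rceil-1$ can fail only for matrix polynomials of even degree, up to a change of variable and a scalar factor.
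2. We prove a uniform position theorem for sets of at most $(k-1)n$ simple eigenpairs, under a mild non-repetition condition (Theorem 2.6). It turns a single example into a statement about almost every $F$ and *every* such set of its eigenpairs.
3. We deduce that $p_{\mathcal S}$ is the threshold for $\eta_{\mathcal S}$ (Theorem 3.2), whereas $(k-1)n$ is the threshold for $\eta$ (Theorem 2.8). Between the two, $\eta$ typically tends to zero with the residual and $\eta_{\mathcal S}$ does not.

Section 2 contains the uniform position theorem and the unstructured case. Section 3 treats symmetric perturbations, and Section 4 evaluates the thresholds on examples.

## 2 Backward errors for many eigenpairs

We write
$$\mathcal F=\operatorname{span}(f_1,\dots,f_k),\qquad g(\lambda)=(f_1(\lambda),\dots,f_k(\lambda))^T.$$
The functions (1) form a space $\mathcal S$ of dimension $N=kn(n+1)/2$, with norm $\|F\|=\|[F_1,\dots,F_k]\|_F$. We call $F$ *regular* if $\det F\not\equiv0$, and *singular* otherwise. An eigenvalue is *simple* if it is a simple zero of $\det F$. The vector of ones is denoted by $\mathbf 1$.

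A property holds *generically* on a connected open subset of $\mathbb C^M$ if it holds outside the zero set of a nonzero holomorphic function. The complement of such a zero set is open, dense, connected and of full measure. We often use the fact that the generic rank of a holomorphic matrix function is at least its rank at any one point.

### 2.1 Backward errors and the residual map

Let $X_p=(\Omega\times(\mathbb C^n\setminus\{0\}))^p$. For $z=(\lambda_i,v_i)_{i=1}^p\in X_p$, define
$$E_z:\mathcal S\to\mathbb C^{n\times p},\qquad E_zF=[F(\lambda_1)v_1,\dots,F(\lambda_p)v_p],\qquad K_z=\ker E_z.$$

**Definition 2.1.** Let $F\in\mathcal S$ and $\hat z=(\hat\lambda_i,\hat v_i)_i\in X_p$, with residual $R=E_{\hat z}F$. The *backward error* $\eta(\hat z)$ is the minimum of $\|[\delta F_1,\dots,\delta F_k]\|_F$ subject to
$$\sum_j f_j(\hat\lambda_i)(F_j+\delta F_j)\hat v_i=0,\qquad i=1,\dots,p.$$
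The *symmetric backward error* is the same minimum over symmetric $\delta F_j$, that is, $\eta_{\mathcal S}(\hat z)=\operatorname{dist}(F,K_{\hat z})$.

**Definition 2.2.** A set $z\in X_p$ of exact eigenpairs of $F$ is *admissible* if the $\lambda_i$ are simple and the $g(\lambda_i)$ are pairwise non-proportional. It is *stable* if there is a constant $\kappa$ such that $\eta(\hat z)\le\kappa\|R\|_F$ for all $\hat z$ near $z$. It is *$\mathcal S$-stable* if the same holds for $\eta_{\mathcal S}$.

Proportional vectors $g(\lambda_i)$ give proportional matrices $F(\lambda_i)$, so the second admissibility condition only excludes repetitions. If $1,\lambda\in\mathcal F$, it says that the eigenvalues are distinct.

**Lemma 2.3.** *If the vectors $g(\lambda_i)\otimes v_i$ are independent, then $z$ is stable. If $E_z$ is onto, then $z$ is $\mathcal S$-stable.*

*Proof.* As in [11, Theorems 2.3 and 3.2], the optimal perturbation is the minimum norm solution of a linear system with right-hand side $-R$. Under the respective hypothesis, the matrix of this system has full row rank at $z$. Its pseudoinverse is therefore bounded near $z$. ∎

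A finite set $L\subset\Omega$ is *in general position* if

- any $k$ or fewer of the vectors $g(\lambda)$, $\lambda\in L$, are independent, and
- $g'(a)\notin\operatorname{span}g(A)$ whenever $a\in A\subseteq L$ and $|A|\le k-1$.

Each of these conditions can be met, because $g(\Omega)$ spans $\mathbb C^k$ and $g,g'$ are not everywhere dependent. Hence generic points are in general position. In that case, for every $A\subseteq L$ with $|A|\le k-1$ there is $\phi_A\in\mathcal F$ with simple zeros on $A$ and no other zeros in $L$. It is unique up to scaling if $|A|=k-1$.

### 2.2 Uniform position of the eigenpairs

In this subsection $p\le(k-1)n$. Let $I_p\subset\mathcal S\times\Omega^p$ consist of the points $(F,\lambda_1,\dots,\lambda_p)$ that give admissible sets. By the implicit function theorem, $I_p$ is a complex manifold and the projection $I_p\to\mathcal S$ is locally biholomorphic. The projection $\pi:I_p\to\Omega^p$ is a submersion exactly where the functions $F\mapsto\det F(\lambda_i)$ have independent differentials.

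Given $p$ points in general position, split them into sets $A_1,\dots,A_n$ of size at most $k-1$, and put
$$F=\operatorname{diag}(\phi_{A_1},\dots,\phi_{A_n}).\tag{2}$$
This gives a point of $I_p$ with $v_i=e_a$ for $\lambda_i\in A_a$. The differentials above are nonzero multiples of $\delta F\mapsto\delta F_{aa}(\lambda_i)$. So $\pi$ is a submersion at this point, and the vectors $g(\lambda_i)\otimes v_i$ are independent.

We shall prove that $I_p$ is connected, in analogy with the uniform position principle for algebraic curves [2, Chapter III]. We begin with a dimension count, which for pencils is due to Waterhouse [17].

**Lemma 2.4.** *Let $\mathcal F$ be the polynomials of degree at most $d=k-1$. The singular elements of $\mathcal S$ form a variety of dimension at most $N-nd-1$.*

*Proof.* Let $P\in\mathcal S$ have normal rank $\rho$, with $0<\rho<n$. Let $B$ be a $\rho\times n$ minimal basis of its row space, with row degrees $\nu_a$, and put $\nu=\sum_a\nu_a$. By [10], $B$ has a polynomial right inverse $B^R$, and $\deg(xB)=\max_a(\deg x_a+\nu_a)$ for polynomial rows $x$. With $C=(B^R)^TPB^R$ we obtain
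$$P=B^TCB,\qquad C=C^T,\qquad\deg C_{ab}\le d-\nu_a-\nu_b.$$
Since $\det C\not\equiv0$, some permutation $a\mapsto a'$ satisfies $\nu_a+\nu_{a'}\le d$ for all $a$. Thus $2\nu\le\rho d$, and only finitely many degree patterns occur.

Fix one pattern. The invertible polynomial matrices $U$ with $\deg U_{ab}\le\nu_a-\nu_b$ form a group. It acts freely by $(B,C)\mapsto(UB,U^{-T}CU^{-1})$ and leaves $P$ unchanged. Writing $x_+=\max(x,0)$, the dimension of the set of these $P$ is therefore at most
$$n(\nu+\rho)+\sum_{a\le b}(d+1-\nu_a-\nu_b)_+-\sum_{a,b}(\nu_a-\nu_b+1)_+.$$
We have $x_+=x+(-x)_+$ and
$$\sum_{a\le b}(\nu_a+\nu_b-d-1)_+\le\sum_{a,b}(\nu_b-\nu_{a'}-1)_+=\sum_{a,b}(\nu_b-\nu_a-1)_+.$$
So the bound remains valid without the subscripts $+$. It then reads
$$(n-\rho-1)\nu+\rho(n-\rho)+(d+1)\binom{\rho+1}2\le\binom{n+1}2-\binom{n-\rho+1}2+\frac{\rho nd}2\le N-nd-1.\qquad∎$$

**Lemma 2.5.** *For generic $\boldsymbol\lambda\in\Omega^p$, the variety*
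$$Z_{\boldsymbol\lambda}=\{F\in\mathcal S:\det F(\lambda_i)=0,\ i=1,\dots,p\}$$
*is irreducible.*

*Proof.* First let $\Omega=\mathbb C$, and let $\mathcal F$ be the polynomials of degree at most $d$.

We claim that the monodromy group of the $nd$ eigenvalues is the full symmetric group. Take $\operatorname{diag}(q_1,\dots,q_n)$ with generic monic $q_a$ of degree $d$, and insert a constant $s$ in positions $(a,b)$ and $(b,a)$. The eigenvalues that move with $s$ are the roots of $q_aq_b-s^2$. This polynomial is irreducible in $\mathbb C[\lambda,s]$, and the critical values of $q_aq_b$ are distinct and nonzero. Its monodromy is thus transitive and generated by transpositions, so it is the symmetric group on these $2d$ roots. Varying $a,b$ proves the claim.

It follows that $I_p$ is an irreducible variety. Let $I_p'$ be the open subset on which $\pi$ is a submersion. Formula (2), with $\phi_A=\prod_{a\in A}(\lambda-a)$, gives a rational section of $I_p'\to\mathbb C^p$. The generic fibre is therefore smooth and connected and has a rational point, so it is geometrically irreducible. Hence the fibre $Y_{\boldsymbol t}$ over a general $\boldsymbol t\in\mathbb C^p$ is irreducible [12, 4.5.13 and 9.7.7].

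The pairs $(P,\boldsymbol t)\notin I_p'$ with distinct $t_i$ and $P\in Z_{\boldsymbol t}$ form a set of dimension less than $N$. For singular $P$, this follows from Lemma 2.4 and $p\le nd$. The regular $P$ that occur lie in a proper subvariety of $\mathcal S$, and each allows finitely many $\boldsymbol t$. Thus $\dim(Z_{\boldsymbol t}\setminus Y_{\boldsymbol t})<N-p$ for general $\boldsymbol t$.

Every component of $Z_{\boldsymbol t}$ has dimension at least $N-p$, so $Z_{\boldsymbol t}=\overline{Y_{\boldsymbol t}}$. Its $p$ equations define an irreducible complete intersection. It is smooth along $Y_{\boldsymbol t}$, and hence reduced.

Now let $\mathcal F$ be arbitrary. For $\gamma\in(\mathbb C^k)^p$, consider the equations $\det\sum_j\gamma_{ij}F_j=0$, $i=1,\dots,p$, in $\mathbb P^{N-1}$. They define a flat proper family over the Zariski open set of $\gamma$ for which the codimension is $p$. In such a family, being geometrically reduced and irreducible is an open condition [12, 12.2.4].

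We obtain a Zariski open set $\mathcal U$ of good $\gamma$. It is invariant under $GL_k$ and contains $((1,t_i,\dots,t_i^{k-1}))_i$ for some $\boldsymbol t$. Choose $\lambda_0$ at which the Wronskian of the $f_j$ is nonzero. After a change of basis, $f_j(\lambda_0+x)=x^{j-1}+O(x^k)$, and so
$$\varepsilon^{1-j}f_j(\lambda_0+\varepsilon t)\to t^{j-1}\qquad(\varepsilon\to0).$$
Thus $(g(\lambda_0+\varepsilon t_i))_i\in\mathcal U$ for small $\varepsilon\neq0$. Consequently $(g(\lambda_i))_i\in\mathcal U$ generically. ∎

**Theorem 2.6.** *For $p\le(k-1)n$, the manifold $I_p$ is nonempty and connected.*

*Proof.* Let $W_p\subseteq\Omega^p$ be the complement of the zero set of a nonzero holomorphic function, chosen so that on $W_p$ the points are in general position and $Z_{\boldsymbol\lambda}$ is irreducible. Let $I_p^\circ$ be the part of $\pi^{-1}(W_p)$ where $\pi$ is a submersion.

The fibres of $I_p^\circ\to W_p$ are Zariski open in $Z_{\boldsymbol\lambda}$ and nonempty by (2), so they are connected. This map is open and $W_p$ is connected, so $I_p^\circ$ is connected. We show by induction that it is dense in $I_p$. For $p=0$ both sets equal $\mathcal S$.

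Suppose that a nonempty open set $O\subset I_p$ misses $I_p^\circ$. Since $W_p$ is dense, $\pi$ is nowhere a submersion on $O$. Forgetting $\lambda_p$ is a local biholomorphism $I_p\to I_{p-1}$. Hence $O$ contains a point $(F^0,\boldsymbol\lambda',\mu)$ with $(F^0,\boldsymbol\lambda')\in I_{p-1}^\circ$.

Near this point $d\lambda_p$ is a combination of $d\lambda_1,\dots,d\lambda_{p-1}$, so $\lambda_p$ is constant when the other eigenvalues are fixed. Therefore $\det F(\mu)=0$ for all $F\in Z_{\boldsymbol\lambda'}$ near $F^0$. By irreducibility, this holds on all of $Z_{\boldsymbol\lambda'}$.

We now use the Rado–Horn theorem [13]: a finite family of vectors splits into $n$ independent subfamilies if any $j$ of them span a space of dimension at least $j/n$. In $\mathbb C^k/\langle g(\mu)\rangle$, any $j$ of the vectors $g(\lambda_i')$ span a space of dimension at least
$$\max\{1,\min(j,k)-1\}\ge j/n,$$
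because $n\ge2$ and $j\le(k-1)n$. So $\boldsymbol\lambda'$ splits into sets $A_1,\dots,A_n$ with $g(\mu)\notin\operatorname{span}g(A_a)$. This gives a diagonal $F\in Z_{\boldsymbol\lambda'}$ with $F(\mu)$ invertible, a contradiction. ∎

**Corollary 2.7.** *Let $p\le(k-1)n$, and consider a property that fails exactly on an analytic subset of $I_p$. If it holds at one point, then for almost every $F\in\mathcal S$ it holds for all admissible sets of $p$ eigenpairs. The same is true for almost every $F$ with real coefficients.*

*Proof.* By Theorem 2.6, the analytic subset has empty interior. Its image in $\mathcal S$ is therefore covered by countably many zero sets of nonzero holomorphic functions on balls. Each is a null set, and each meets the subspace of real coefficients in a null set of that subspace. ∎

Simple eigenpairs depend holomorphically on $F$. Hence the corollary applies to both hypotheses of Lemma 2.3.

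### 2.3 The unstructured threshold

**Theorem 2.8.**

(a) *If $p\le(k-1)n$, then for almost every real or complex $F\in\mathcal S$, all admissible sets of $p$ eigenpairs are stable.*

(b) *If $p>(k-1)n$, then for generic $\hat z\in X_p$ and every $F\in\mathcal S$ we have $\eta(\hat z)\ge\sigma_n([F_1,\dots,F_k])$. This number is positive if $F$ is regular.*

*Proof.* Part (a) follows from example (2), Corollary 2.7 and Lemma 2.3. For (b), the vectors $g(\lambda)\otimes v$ span $\mathbb C^{kn}$. So $p$ generic ones span a space of dimension $\min(p,kn)>(k-1)n$. An $n\times kn$ matrix that annihilates them has rank less than $n$, which gives the bound. ∎

*Remark 2.9.* Corollary 2.7 also applies to the property that $\pi$ is a submersion. Thus, for almost every $F$, the eigenvalues of an admissible set with $p\le(k-1)n$ can be moved by any small amounts using a symmetric perturbation of the same order. The smaller threshold found below is caused by the eigenvectors.

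## 3 Symmetric backward errors

The largest $p$ with $pn<N$ is
$$p_0=\left\lceil\frac{k(n+1)}2\right\rceil-1.$$

**Definition 3.1.** The space $\mathcal F$ is *of polynomial type* if $\mathcal F=h\cdot\operatorname{span}(1,\tau,\dots,\tau^{k-1})$ for some meromorphic functions $h,\tau$ on $\Omega$. The *exceptional case* is the one where $k=2m+1$, $\mathcal F$ is of polynomial type, and $n>2m$. We set
$$p_{\mathcal S}=\begin{cases}mn+\max\{r\in\mathbb N:r(r-1)<2mn\}&\text{in the exceptional case,}\\ p_0&\text{otherwise.}\end{cases}$$

In both cases $p_{\mathcal S}\le(k-1)n$. For $p_0$ this is equivalent to $(k-2)(n-1)\ge0$. In the exceptional case it holds because the maximal $r$ is less than $n$.

**Theorem 3.2.**

(a) *If $p\le p_{\mathcal S}$, then for almost every real or complex $F\in\mathcal S$, all admissible sets of $p$ eigenpairs are $\mathcal S$-stable.*

(b) *Let $p>p_{\mathcal S}$. For generic $\hat z\in X_p$ and every $F\in\mathcal S$, we have $\eta_{\mathcal S}(\hat z)=\|F\|$ in the non-exceptional case. In the exceptional case, with $\rho=\max\{0,(m+1)n-p\}<n$,*
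$$\eta_{\mathcal S}(\hat z)\ge\sup_{g(\lambda)\ne0}\frac{\big(\sum_{j>\rho}\sigma_j(F(\lambda))^2\big)^{1/2}}{\|g(\lambda)\|_2}.\tag{3}$$
*In particular, no regular $F$ has an $\mathcal S$-stable set of $p$ eigenpairs.*

The theorem rests on the following interpolation result.

**Theorem 3.3.** *Let $z\in X_p$ be generic.*

(a) *If $p\le p_{\mathcal S}$, then $E_z$ is onto, and $z$ is an admissible set of eigenpairs of some $F\in\mathcal S$.*

(b) *If $p>p_{\mathcal S}$, then $K_z=0$ in the non-exceptional case. In the exceptional case, with $\rho$ as above, $\dim K_z=\binom{\rho+1}2$ and every element of $K_z$ has rank at most $\rho$ at every $\lambda$.*

*Proof of Theorem 3.2.* Theorem 3.3(a) gives a point of $I_p$ at which $E_z$ is onto. Corollary 2.7 and Lemma 2.3 then give (a).

For (b), recall that $\eta_{\mathcal S}=\operatorname{dist}(F,K_{\hat z})$ and apply Theorem 3.3(b). Inequality (3) follows from the Eckart–Young theorem and $\|\delta F(\lambda)\|_F\le\|g(\lambda)\|_2\|\delta F\|$. The last assertion holds because generic points are dense and the lower bounds do not depend on $\hat z$. ∎

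*Remark 3.4.* The theorem also covers the real symmetric perturbations of [11]. Suppose that $\Omega$ is invariant under conjugation, $f_j(\bar\lambda)=\overline{f_j(\lambda)}$, the $F_j$ are real, and $\hat z$ is closed under conjugation. Then $K_{\hat z}$ is invariant under conjugation of the coefficients, so the optimal perturbation is real. Data of this kind, with a fixed pairing, form a maximal totally real submanifold of $X_p$. Hence almost all of them are generic.

It remains to prove Theorem 3.3. We specialize the data, as is usual for interpolation theorems of Alexander–Hirschowitz type [3]. Call $p$ *attainable* if the conclusion of part (a) holds for generic $z\in X_p$.

**Lemma 3.5.** *Suppose that $E_{z^0}$ is onto for one $z^0\in X_p$, and that at least one $\lambda_i^0$ is a simple eigenvalue of some $F^0\in K_{z^0}$. Then $p$ and all smaller numbers are attainable.*

*Proof.* The map $E_z$ is generically onto. Cramer's rule gives a holomorphic map $z\mapsto F_z\in K_z$ on $X_p$ with $F_{z^0}=F^0$. Thus, for generic $z$, the polynomial $F\mapsto(\det F)'(\lambda_i)$ is nonzero on $K_z$. By permuting the pairs, the same holds for every index. The product of these $p$ polynomials is then nonzero on $K_z$, so $p$ is attainable. For smaller numbers, discard some pairs and repeat the argument. ∎

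Likewise, one $z\in X_p$ with $K_z=0$ proves that $K_z=0$ generically, for $p$ and all larger numbers.

### 3.1 An even number of terms

Let $k=2m$, so that $p_0+1=m(n+1)$. Take disjoint sets $A_0,\dots,A_n$ of $m$ points each, with union in general position. Prescribe the vector $e_a$ on $A_a$ for $a\ge1$, and the vector $\mathbf 1$ on $A_0$.

Let $F\in K_z$. For $a\ne b$, symmetry shows that $F_{ab}$ vanishes at the $k$ points of $A_a\cup A_b$, so it is zero. Then $F_{aa}$ vanishes on $A_a\cup A_0$, so it is zero too. Thus $K_z=0$, and $E_z$ is bijective because $(p_0+1)n=N$.

Now remove one point from $A_0$. The residual map remains onto. Its kernel contains $\operatorname{diag}(\phi_{A_a\cup A_0})_a$, for which the points of $A_1$ are simple eigenvalues. By Lemma 3.5, this proves Theorem 3.3 for even $k$.

### 3.2 An odd number of terms

Let $k=2m+1$. We replace the diagonal entries by $2\times2$ blocks. The next lemma handles the off-diagonal blocks, and explains why polynomials are the only possible exception. The determinant in its proof generalizes the classical condition for six points to lie on a conic; compare [5].

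**Lemma 3.6.** *Suppose that $\mathcal F$ is not of polynomial type. Let $(\lambda_i,v_i)$ and $(\mu_i,w_i)$, $i=1,\dots,k$, be generic pairs in $\Omega\times\mathbb C^2$. If $H\in\mathcal F^{2\times2}$ satisfies $H(\lambda_i)v_i=0$ and $w_i^TH(\mu_i)=0$ for all $i$, then $H=0$.*

*Proof.* One choice of the data suffices. Take $m$-tuples $A_1,A_2,B_1,B_2$ of points and two further points $\alpha,\beta$. Impose
$$He_j=0\text{ on }A_j,\qquad H(\alpha)\mathbf 1=0,\qquad e_i^TH=0\text{ on }B_i,\qquad\mathbf 1^TH(\beta)=0.$$
Put $\psi_{ij}(\lambda)=\det[g(B_i),g(A_j),g(\lambda)]$. For points in general position, the conditions on $A_j$ and $B_i$ give $H_{ij}=c_{ij}\psi_{ij}$ with constants $c_{ij}$. The remaining four equations for the $c_{ij}$ have determinant $\pm\Delta$, where
$$\Delta=(\psi_{11}\psi_{22})(\alpha)\,(\psi_{12}\psi_{21})(\beta)-(\psi_{12}\psi_{21})(\alpha)\,(\psi_{11}\psi_{22})(\beta).$$
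We are done unless $\Delta$ vanishes identically on $\Omega^{4m+2}$. Assume that it does.

Take $x_1,\dots,x_{k+2}$ in general position. Let $\ell_1,\dots,\ell_k$ be the basis of $\mathcal F$ with $\ell_a(x_b)=\delta_{ab}$ for $a,b\le k$. Fix $c$ with $3\le c\le k$. Split the $2m-2$ points of $\{x_1,\dots,x_k\}\setminus\{x_1,x_2,x_c\}$ into halves $T,T'$, and choose
$$A_1=T\cup\{x_1\},\quad A_2=T\cup\{x_2\},\quad B_1=T'\cup\{x_c\},\quad B_2=T'\cup\{x_{k+1}\},\quad\beta=x_{k+2}.$$
The four functions $\psi_{ij}$ vanish on $T\cup T'$, so they are linear forms in $\ell_1,\ell_2,\ell_c$. They are nonzero at $\beta$. They are pairwise non-proportional because their zero sets differ.

By unique factorization, the identity $\Delta=0$ in the variable $\alpha$ is a nontrivial quadratic relation among $\ell_1,\ell_2,\ell_c$. Evaluation at $x_1,x_2,x_c$ shows that it contains no squares. Dividing by $\ell_1\ell_2\ell_c$, we find that $1/\ell_1,1/\ell_2,1/\ell_c$ are linearly dependent.

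The first two of these functions are independent. With $\tau=\ell_1/\ell_2$, we conclude that $\ell_c=\ell_1/(s_c+t_c\tau)$ for some constants $s_c,t_c$. This also holds for $c=1,2$. Setting $h=\ell_1/\prod_{c=1}^k(s_c+t_c\tau)$, we obtain
$$\mathcal F\subseteq h\cdot\operatorname{span}(1,\tau,\dots,\tau^{k-1}).$$
Equality holds by dimension, contrary to the hypothesis. ∎

**Lemma 3.7.** *For $n=2$ and generic $z\in X_{3m+1}$, the space $K_z$ is spanned by one function, for which all the $\lambda_i$ are simple eigenvalues.*

*Proof.* Write
$$F=a\,e_1e_1^T+b\,e_2e_2^T+c\,(e_1-e_2)(e_1-e_2)^T,\qquad a,b,c\in\mathcal F.$$
Prescribe $\mathbf 1,e_1,e_2$ on sets $A_0,A_1,A_2$ of size $m$, and $(1,x)^T$ at one more point $\mu$. Take all the points in general position and $x\ne0,1$.

The first conditions say that $a,b,c$ are multiples of $\phi_{A_0\cup A_1}$, $\phi_{A_0\cup A_2}$, $\phi_{A_1\cup A_2}$, respectively. The last one says that $(a,b,c)(\mu)$ is a multiple of $(x(x-1),\,1-x,\,x)$. Thus $\dim K_z=1=3k-2(3m+1)$, and $E_z$ is onto.

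At a point of $A_0$, the derivative of $\det F=ab+c(a+b)$ equals $c(a'+b')$. For a generator of $K_z$, this is nonzero for all but finitely many $x$. Lemma 3.5 concludes the proof. ∎

*Proof of Theorem 3.3 for odd $k$ and $\mathcal F$ not of polynomial type.* Let $q=\lfloor n/2\rfloor$. Split $\mathbb C^n$ into coordinate planes $V_1,\dots,V_q$ and, if $n$ is odd, the line $V_0=\langle e_n\rangle$. Choose generically

- $k$ pairs with vectors in $V_a$, for each $a=1,\dots,q$;
- $m$ pairs with unrestricted vectors;
- if $n$ is odd, $m$ pairs with the vector $e_n$.

These are $p_0$ pairs. Denote the blocks of $F\in K_z$ by $F^{ab}$. By symmetry and Lemma 3.6, $F^{ab}=0$ for distinct $a,b\ge1$.

If $F$ is block diagonal, each $2\times2$ block has $k+m=3m+1$ generic eigenpairs prescribed. The scalar block, if present, has $2m$ prescribed zeros. By Lemma 3.7, each block ranges over a line spanned by a regular function. For even $n$, this gives $\dim K_z=q=N-p_0n$.

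For odd $n$, we must also count the rows $F^{0a}$. Such a row annihilates the $k$ vectors prescribed in $V_a$ at their points, and it vanishes at $m$ further points. Specialize $m+1$ of these vectors to the first basis vector of $V_a$, and $m$ to the second. The two entries then have $k$ and $k-1$ prescribed zeros. So, generically, $F^{0a}$ lies in a space of dimension at most one. Hence $\dim K_z\le q+(q+1)=N-p_0n$.

In both cases $E_z$ is onto. Take a block diagonal element of $K_z$ with all blocks nonzero. A point attached to $V_1$ is a simple eigenvalue of the first block. The other blocks do not depend on this point, so after moving it slightly they are invertible there. By Lemma 3.5, $p_0$ is attainable.

It remains to find $p_0+1$ pairs with $K_z=0$. For even $n$, add a pair $(\mu,\mathbf 1)$, where $\mu$ is not an eigenvalue of any of the $q$ generating blocks.

For odd $n$, let $\Pi:\mathbb C^{n+1}\to\mathbb C^n$ be onto, with kernel $\langle\mathbf 1\rangle$. Split $\mathbb C^{n+1}$ into $q+1$ coordinate planes, take $k$ generic pairs $(\lambda_i,w_i)$ in each, and put $v_i=\Pi w_i$. These are $k(q+1)=p_0+1$ pairs.

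If $F\in K_z$, then $\Pi^TF\Pi$ is block diagonal by Lemma 3.6. It annihilates $\mathbf 1$ for all $\lambda$, so each block has the form $c\,(e_1-e_2)(e_1-e_2)^T$ with $c\in\mathcal F$. The pairs attached to this block force $k$ zeros of $c$ in general position. Thus $c=0$, and $F=0$. ∎

### 3.3 Matrix polynomials of even degree

Let $k=2m+1$, and let $\mathcal F$ be of polynomial type. Then $F=h\,P(\tau)$, where $P$ is a symmetric polynomial of degree at most $2m$. Outside a discrete subset of $\Omega$, the functions $h,\tau$ are finite and $h\tau'\ne0$. There, (simple) eigenpairs $(\lambda,v)$ of $F$ correspond to (simple) eigenpairs $(\tau(\lambda),v)$ of $P$.

For polynomials, the assertions of Theorem 3.3 are constructible conditions on $z$. If they hold on a nonempty open set, they therefore hold outside the zeros of a nonzero polynomial. Substituting $\tau$ and clearing denominators gives a generic condition for $F$. So we may assume that $\Omega=\mathbb C$, $h=1$ and $\tau(\lambda)=\lambda$.

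The next proof uses a residue condition analogous to the known one for complete spectral data of symmetric quadratics [7].

**Lemma 3.8.** *Let $p=mn+r$, with $1\le r\le n$.*

(i) *If $\binom r2<mn$, then $p$ is attainable.*

(ii) *If $\binom r2\ge mn$, then generically $\dim K_z=\binom{n-r+1}2$, and all elements of $K_z$ have normal rank at most $n-r$.*

(iii) *If $n=r=2m$, then $K_z=0$ for generic $z\in X_{p+1}$.*

*Proof.* Put $\nu_a=m$ for $a\le n-r$, and $\nu_a=m+1$ otherwise. Consider $n\times n$ matrix polynomials $B$ whose $a$-th row has degree at most $\nu_a$. Let $B^0$ be diagonal, with monic entries of degrees $\nu_a$ and $p$ distinct roots in total.

For $B$ near $B^0$, the matrix $\operatorname{diag}(\lambda^{-\nu_a})B$ is invertible at infinity. Moreover $B$ has $p$ simple eigenvalues $\lambda_i$, with eigenvectors satisfying
$$B(\lambda_i)v_i=0,\qquad w_i^TB(\lambda_i)=0.$$

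Both maps $B\mapsto(\lambda_i,[v_i])_i$ and $B\mapsto(\lambda_i,[w_i])_i$ are submersions at $B^0$. Indeed, up to isomorphisms their differentials are $\delta B\mapsto(\delta B(\lambda_i)v_i)_i$ and $\delta B\mapsto(w_i^T\delta B(\lambda_i))_i$. They evaluate $\delta B_{ab}$ at $\nu_b$ and at $\nu_a$ points, respectively. Both numbers are at most $\nu_a+1$, so the differentials are onto.

We may therefore vary $(\lambda_i,w_i)_i$ freely in an open set. Its generic values yield a nonempty open set of data $z=(\lambda_i,v_i)_i$.

We now describe $K_z$. The residue of $B^{-1}$ at $\lambda_i$ is a multiple of $v_iw_i^T$. So $PB^{-1}$ is a polynomial for $P\in K_z$. The symmetric matrix $C=B^{-T}PB^{-1}$ then has at most simple poles at the $\lambda_i$, with residues of the form $c_iw_iw_i^T$.

Conversely, let $C$ be symmetric and rational with only such finite poles. Then $B^TC$ is a polynomial, so $P=B^TCB$ is a polynomial with $P(\lambda_i)v_i=0$. Finally, $\deg P\le2m$ is equivalent to $C_{ab}=O(\lambda^{2m-\nu_a-\nu_b})$ at infinity.

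Let $u_i\in\mathbb C^r$ consist of the last $r$ entries of $w_i$. We have shown that $K_z$ consists of the polynomials $B^TCB$ with
$$C=\begin{bmatrix}C_0&0\\0&0_{r\times r}\end{bmatrix}+\sum_{i=1}^p\frac{c_iw_iw_i^T}{\lambda-\lambda_i},\qquad\sum_{i=1}^pc_iu_iu_i^T=0,\tag{4}$$
where $C_0$ is constant and symmetric. For generic $u_i$, any $\binom{r+1}2$ or fewer of the matrices $u_iu_i^T$ are independent. Note also that $p-\binom{r+1}2=mn-\binom r2$.

In case (ii), the constraint in (4) forces $c=0$. This proves the assertion on an open set of data, and hence generically.

In case (i), we obtain
$$\dim K_z=\binom{n-r+1}2+mn-\binom r2=N-pn,$$
so $E_z$ is onto. Any $p-1$ of the $u_iu_i^T$ span the symmetric matrices, so the constraint has a solution with all $c_i\ne0$. Take $C_0=sI$. By the Cauchy–Binet formula, the coefficient of $s^{n-r}$ in the residue of $\det C$ at $\lambda_1$ is
$$\sum_{|J|=r,\ 1\in J}\det\big([u_i]_{i\in J}\big)^2\prod_{i\in J}c_i\prod_{i\in J\setminus\{1\}}\frac1{\lambda_1-\lambda_i}.$$
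With the $w_i$ and $c_i$ fixed, this is a nonzero rational function of the $\lambda_i$. For suitable $\lambda_i$ and $s$, the function $\det C$ therefore has a pole at $\lambda_1$. Then $\lambda_1$ is a simple zero of $\det P=(\det B)^2\det C$, and Lemma 3.5 applies.

In case (iii), the block $C_0$ is absent, and the solutions $c$ form a space of dimension $mn-\binom n2=m$. Add the pair $(\mu,B(\mu)^{-1}y)$, where $\mu\ne\lambda_i$ and $w_i^Ty\ne0$ for all $i$. The new condition is
$$\sum_ic_it_iw_i=0,\qquad t_i=\frac{w_i^Ty}{\mu-\lambda_i}.$$
Choose $m$ coordinates that determine a solution $c$. If $t$ is the indicator vector of these coordinates, the new condition forces $c=0$, because any $m$ of the $w_i$ are independent. Hence it forces $c=0$ for generic $t$. As the $\lambda_i$ move with $w_i,y,\mu$ fixed, $t$ fills an open set. This proves (iii). ∎

**Lemma 3.9.** *If $p$ is attainable in degree $2m$, then $p+n+1$ is attainable in degree $2m+2$. The same implication holds for the property that $K_z=0$ generically.*

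*Proof.* Let $y_a=e_a$ for $1\le a\le n$, and $y_0=-\mathbf 1$. Any $n$ of these vectors form a basis. So the numbers $y_a^TMy_b$, $0\le a<b\le n$, are coordinates on the symmetric matrices $M$. Moreover $My_a=0$ exactly when the coordinates involving $a$ vanish.

Take $z\in X_p$ generic and $\mu$ different from all the $\lambda_i$. For a symmetric polynomial $Q$ of degree at most $2m$, let $T_\varepsilon Q$ be obtained by multiplying its $(a,b)$ coordinate by
$$(\lambda-\mu-\varepsilon a)(\lambda-\mu-\varepsilon b).$$
For $\varepsilon\ne0$, the pairs $(\mu+\varepsilon a,y_a)$, $0\le a\le n$, impose $n(n+1)$ independent conditions in degree $2m+2$. The map $T_\varepsilon$ is an isomorphism onto their solution space.

Since $T_0Q=(\lambda-\mu)^2Q$, the map $E_zT_0$ has the same kernel and rank as $E_z$ in degree $2m$. If it is injective, so is $E_zT_\varepsilon$ for small $\varepsilon$. If it is onto, so is $E_zT_\varepsilon$, and its kernel varies continuously with $\varepsilon$. In that case $\lambda_1$ remains a simple eigenvalue of some solution, and Lemma 3.5 applies. ∎

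*End of the proof of Theorem 3.3.* Suppose that $n>2m$. Then $\binom n2\ge mn$, and parts (i) and (ii) of Lemma 3.8 prove the theorem for $p\le(m+1)n$. At $p=(m+1)n$ they give $K_z=0$, which persists for larger $p$.

Suppose that $n\le2m$, and start in degree $2m_0$, where $m_0=\lfloor n/2\rfloor$. In this degree $p_0=m_0n+2m_0$, which is attainable by Lemma 3.8(i). For $p_0+1$ pairs we have $K_z=0$ generically, by part (ii) if $n$ is odd and by part (iii) if $n$ is even. Raising the degree by two raises $p_0$ by $n+1$. Applying Lemma 3.9 a total of $m-m_0$ times completes the proof. ∎

## 4 Examples

### 4.1 Delay problems and polynomials

If $\mathcal F$ is of polynomial type and contains $1$, all its elements are rational functions of $\tau$. Any two of them are then algebraically dependent. Hence the spaces containing exponentials in the table below are not of polynomial type. They are the spaces used in the tests of [11], and the entries are evaluated from Definition 3.1.

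| Scalar functions | $n$ | Unstructured threshold | $p_{\mathcal S}$ |
|---|---|---|---|
| $1,\ \lambda^2,\ e^\lambda-1$ | 8 | 16 | 13 |
| $1,\ \lambda,\ \lambda^2$ | 8 | 16 | 12 |
| $1,\ \lambda,\ \lambda^2,\ e^{-\lambda},\ e^{-2\lambda}$ | 128 | 512 | 322 |
| $1,\ \lambda,\ \lambda^2,\ \lambda^3,\ \lambda^4$ | 128 | 512 | 279 |
| $1,\ \lambda,\ e^{-\lambda}$ | 10000 | 20000 | 15001 |
| $1,\ \lambda,\ \lambda^2$ | 10000 | 20000 | 10141 |

The first row corresponds to the Hadeler problem [8]. Theorem 3.2(b) holds for every choice of coefficients. So almost every set of 14 approximate eigenpairs of this problem has $\eta_{\mathcal S}=\|F\|$: the only symmetric perturbation that makes them exact is $\delta F=-F$.

### 4.2 Quadratic and rational problems

Let $F(\lambda)=\lambda^2I+\lambda D+K$, with $D,K$ symmetric and $n\ge3$. Let $r\le n$ satisfy $r(r-1)\ge2n$. Letting $\lambda\to\infty$ in (3) gives
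$$\eta_{\mathcal S}\ge\sqrt r$$
for almost every set of $n+r$ approximate eigenpairs.

The exceptional case is not limited to problems written as polynomials. For $\sigma\ne0$, the functions $1,\lambda,\lambda/(\lambda-\sigma)$ of the loaded string problem [9] span a space of polynomial type. This problem therefore has the same threshold as a quadratic.

## Conclusions

We determined how many eigenpairs of a symmetric problem in split form can share a small symmetric backward error. The answer is the parameter count $\lceil k(n+1)/2\rceil-1$, except for problems of polynomial type with even degree less than $n$. For fixed degree and large $n$, these fall short of the count by about $n/2$.

Up to the threshold, a small residual gives a small symmetric backward error near every admissible set of almost every problem. Beyond it, the symmetric backward error of a regular problem stays bounded away from zero for almost all approximations, so it no longer measures their accuracy. We have not estimated the constant $\kappa$ of Definition 2.2, nor treated further constraints such as sparsity or fixed coefficients.
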